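# Chaining Divergences: Optimal Triangle Inequalities for Structure Compilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure compilation trains a fast model to imitate a structured one. Its loss guarantee rests on an approximate triangle inequality for KL-divergence with constant $2\kappa$, where $\kappa$ is the condition number of the Fisher information. We determine the optimal constant for every $\kappa>1$. It grows as $(\frac12+o(1))\sqrt{\kappa\ln\kappa}$. For compiling a pairwise conditional random field into independent classifiers, we then remove $\kappa$ altogether. The resulting constant is independent of the features, the strength of the potentials and the size of the graph, and it has the optimal order for trees and for graphs of large degree.

## 1. Introduction

An accurate but slow model can be used to label data for a faster one (Bucilă et al., 2006). Liang, Daumé and Klein (2008) studied this idea with a conditional random field (CRF) as the teacher and an independent logistic regression (ILR) as the student. Their guarantee combines two facts: the teacher is close to the truth, and the student is close to the teacher. Since KL-divergence is not a metric, combining them has a price. Their Theorem 1, which extends a lemma of Crammer et al. (2007), bounds this price by twice the condition number $\kappa$ of the Fisher information. That factor multiplies every term of their final bound.

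How much of this price is real? Section 3.1 gives the exact answer. The optimal factor grows as $\frac12\sqrt{\kappa\ln\kappa}$, and the logarithm is needed already for logistic regression with three features. The same theorem bounds the student's loss with coefficient one on the teacher's loss.

Rare features or strong potentials can still make $\kappa$ enormous. In Sections 3.2 and 4, we therefore use the fact that the student is a product distribution. We obtain constants that depend only on the degree of the graph and the smallest probability the student gives a tag. They hold for every true distribution and need no weak-dependence assumption on the teacher.

Other approximate triangle inequalities use different hypotheses. Comparing KL-divergence with Hellinger distance (Yang & Barron, 1998) gives a factor logarithmic in a worst-case likelihood ratio. For structured outputs, this factor can grow linearly with the number of nodes. Wainwright (2026, Lemma 6) uses a related weighted inequality for the square root of KL-divergence. For three Gaussians, Zhang et al. (2023) proved a dimension-free inequality, and Xiao et al. (2026) found its sharp form. To our knowledge, earlier work gives neither the optimal dependence on $\kappa$ nor a size-independent constant for arbitrary CRF teachers of bounded degree.

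## 2. From Teacher to Student

This section introduces the models and the inequality we study. Table 1 collects the notation.

### 2.1. Conditional Exponential Families

Inputs $\mathbf x$ are drawn from a fixed distribution, outputs $\mathbf y$ range over a finite set, and the features $\phi(\mathbf x,\mathbf y)\in\mathbb R^d$ are bounded. The family $\mathcal P$ consists of the models

$$p_\theta(\mathbf y\mid\mathbf x)=\exp\{\phi(\mathbf x,\mathbf y)^\top\theta-A(\theta;\mathbf x)\},\qquad\theta\in\mathbb R^d,$$

where $A$ is the log-partition function. Let $F(\theta)=\mathbb E A(\theta;\mathbf x)$. Its Hessian is the Fisher information $\mathbb E\,\mathrm{var}_\theta(\phi\mid\mathbf x)$.

We call a convex set $\Theta$ *$\kappa$-conditioned* if some matrix $Q\succeq0$ satisfies

$$Q\preceq\nabla^2F(\theta)\preceq\kappa Q\qquad\text{for all }\theta\in\Theta.\tag{1}$$

The null space of $\nabla^2F(\theta)$ does not depend on $\theta$. Hence (1) holds with the eigenvalue ratio used by Liang et al.,

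$$\kappa=\frac{\sup_{\theta\in\Theta}\lambda_{\max}(\nabla^2F(\theta))}{\inf_{\theta\in\Theta}\lambda^+_{\min}(\nabla^2F(\theta))},\tag{2}$$

where $\lambda^+_{\min}$ is the smallest nonzero eigenvalue. Unlike (2), condition (1) is invariant under linear reparametrization. We write $\mathcal P_\Theta=\{p_\theta:\theta\in\Theta\}$.

### 2.2. CRFs and ILRs

Suppose $\mathbf y=(y_i)_{i\in V}$ assigns a tag to each node of a graph $(V,E)$, which may depend on $\mathbf x$. A *pairwise CRF* has the form

$$p(\mathbf y\mid\mathbf x)\propto\exp\Big\{\sum_{i\in V}\psi_i(y_i,\mathbf x)+\sum_{\{i,j\}\in E}\psi_{ij}(y_i,y_j,\mathbf x)\Big\}$$

with arbitrary real potentials. An ILR has no edge potentials, so it is a product $\prod_iq_i(y_i\mid\mathbf x)$. It has *floor* $\gamma\in(0,\frac12]$ if $q_i(y_i\mid\mathbf x)\ge\gamma$ for all $i$, $y_i$ and $\mathbf x$.

### 2.3. Triangle Inequalities

Let $k(p,p')=\mathbb E_{\mathbf x}\mathrm{KL}(p(\cdot\mid\mathbf x)\,\|\,p'(\cdot\mid\mathbf x))$ and $k_{ij}=k(p_i,p_j)$. We seek the best coefficients in

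$$k_{02}\le\alpha_1k_{01}+\alpha_2k_{12}.\tag{3}$$

Liang et al. prove (3) with $\alpha_1=\alpha_2=2\kappa$ when $p_1$, $p_2$ and the maximum likelihood fit $p_0'$ of $p_0$ lie in $\mathcal P_\Theta$. They state this for compact $\Theta$. Their proof bounds the Hessian on segments between parameters, so it also uses convexity.

| Symbol | Meaning |
|---|---|
| $p_0,p_1,p_2$ | truth, teacher, student |
| $p_0'$ | minimizer of $k(p_0,\cdot)$ over $\mathcal P$ |
| $\kappa$ | condition number, as in (1) |
| $\Delta\ge1$ | upper bound on the degrees of the teacher's graph |
| $\gamma$ | floor of the student |
| $b$ | $\ln(1/\gamma)$ |

*Table 1.* Notation.

## 3. Analysis

### 3.1. The Price of Conditioning

The optimal coefficients are determined by a maximization in the plane. With $\mathbf e=(1,0)$, define

$$N_\kappa(z)=\int_0^1\big[(\kappa+1)(z_1-s)+(\kappa-1)\|z-s\mathbf e\|\big]\,ds,\qquad\Psi(\kappa)=\sup_{z\in\mathbb R^2\setminus\{0\}}\frac{N_\kappa(z)}{\|z\|^2}.$$

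Our main result is the following (see Appendix A.1 for the proof).

**Theorem 1 (Optimal triangle inequality).** *Let $\kappa>1$.*

*(a) If $\Theta$ is $\kappa$-conditioned and $p_0',p_1,p_2\in\mathcal P_\Theta$, then*

$$k_{02}\le k_{01}+k_{12}+2\sqrt{\Psi(\kappa)\,\big(k_{01}-k(p_0,p_0')\big)\,k_{12}}.\tag{4}$$

*(b) Inequality (3) holds in all such instances if and only if*

$$\alpha_1>1,\qquad\alpha_2>1,\qquad(\alpha_1-1)(\alpha_2-1)\ge\Psi(\kappa).$$

*These conditions are necessary even for binary logistic regression with three features, compact $\Theta$, and eigenvalue ratio (2) at most $\kappa$.*

*(c) We have*

$$\max\Big\{\kappa,\ \tfrac14(\kappa-1)\big(\ln(\kappa-1)-1\big)\Big\}\le\Psi(\kappa)\le\kappa\big(1+\tfrac14\ln\kappa\big).$$

The best common coefficient in (3) is therefore

$$1+\sqrt{\Psi(\kappa)}=\big(\tfrac12+o(1)\big)\sqrt{\kappa\ln\kappa}.$$

It is smaller than $2\kappa$ for every $\kappa>1$. At $\kappa=10^4$ it lies between 144 and 183, compared with 20,000.

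**Loss of the student.** Let $\mathcal L(p)=\mathbb E[-\ln p(\mathbf y\mid\mathbf x)]$ be the log-loss under the truth. The guarantee of Liang et al. is $\mathcal L(p_2)\le2\kappa(\mathcal L(p_1)+k_{12})$. Adding the conditional entropy of $p_0$ to both sides of (4) gives

$$\mathcal L(p_2)\le\mathcal L(p_1)+k_{12}+2\sqrt{\Psi(\kappa)\,\big(\mathcal L(p_1)-\mathcal L(p_0')\big)\,k_{12}}.$$

The condition number no longer multiplies the label noise or the misspecification of $\mathcal P$. The bound also tends to the teacher's loss as $k_{12}\to0$.

**The logarithm.** If the upper bound in (1) held on all of $\mathbb R^d$, a textbook inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) would give (4) with $\kappa$ in place of $\Psi(\kappa)$. But (1) says nothing outside $\Theta$, and Drori (2018) showed by example that the textbook inequality can fail on a convex subset. Like Drori, we accumulate local information along a segment. We then show that the resulting bound is approached by statistical models that satisfy (1) on the whole triangle spanned by the three parameters.

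### 3.2. Removing the Condition Number

Theorem 1 treats teacher and student as arbitrary members of one family. Using their graphical structure gives the following bound (see Appendix A.2 for the proof).

**Theorem 2 (Pairwise CRFs).** *There are absolute constants $C,c>0$ with the following properties.*

*(a) Let $p_1$ be a pairwise CRF of degree at most $\Delta$, let $p_2$ be an ILR with floor $\gamma$, and let $p_0$ be arbitrary. For every $\varepsilon\in(0,1]$,*

$$k_{02}\le(1+\varepsilon)\,k_{01}+\frac C{\varepsilon^2}\cdot\frac{\max\{\Delta,b^2\}}{\gamma^2\,b}\;k_{12}.$$

*(b) Let $\gamma\le\frac18$ and let $\Delta\ge b$ be an integer. If (3) holds in all such instances, with any finite $\alpha_1$, then $\alpha_2\ge c\,\Delta/(\gamma^2b)$. This remains true if $p_2$ is required to be the product of the marginals of $p_1$.*

For $\gamma\le\frac18$ and $\Delta\ge\ln^2(1/\gamma)$, the best common coefficient thus has order $\Delta/(\gamma^2\ln(1/\gamma))$. The gain over likelihood-ratio bounds is for large graphs. We have not optimized $C$, and for short sentences a factor of order $|V|b$ will be smaller.

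**Phase transitions.** No mixing assumption is needed, because a teacher with interactions strong enough to create long-range dependence is already far from every product distribution. The lower bound comes from an Ising model with two phases. The teacher occupies one phase and the truth occupies the other. They are close per node in KL-divergence, yet a student fitted to the teacher predicts the truth poorly.

## 4. Chains and Trees

The taggers compiled by Liang et al. are chain CRFs. Without cycles, the dependence on the floor is better, and we can determine it for every degree (see Appendix A.3 for the proof).

**Theorem 3 (Forests).** *Let $p_1$ be a pairwise CRF on a forest of degree at most $\Delta$, where $\Delta\ge2$ is an integer. Let $p_2$ be an ILR with floor $\gamma$, and let $p_0$ be arbitrary. Then*

$$k_{02}\le(3+b)\,k_{01}+\frac{4+14\Delta b}{\gamma}\,k_{12}.$$

*Conversely, if (3) holds in all such instances with any finite $\alpha_1$, then $\alpha_2\ge(\Delta-1)b/(2\gamma)$.*

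For chains of unrestricted length, the best common coefficient therefore has order $\gamma^{-1}\ln(1/\gamma)$.

## 5. Conclusion

We found the optimal coefficients in the triangle inequality behind structure compilation. We also showed that a product student with a positive floor admits coefficients that are independent of the condition number and the size of the graph. Our bounds leave open the exact order for graphs with cycles when $\Delta<\ln^2(1/\gamma)$.

## References

Bucilă, C., Caruana, R., & Niculescu-Mizil, A. (2006). Model compression. *KDD*.

Chatterjee, S. (2007). Estimation in spin glasses: A first step. *Annals of Statistics, 35*.

Crammer, K., Kearns, M., & Wortman, J. (2007). Learning from multiple sources. *NIPS*.

Dagan, Y., Daskalakis, C., Dikkala, N., & Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *STOC*.

Daskalakis, C., Dikkala, N., & Kamath, G. (2019). Testing Ising models. *IEEE Transactions on Information Theory, 65*.

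Dembo, A., & Montanari, A. (2010). Ising models on locally tree-like graphs. *Annals of Applied Probability, 20*.

Drori, Y. (2018). On the properties of convex functions over open sets. arXiv:1812.02419.

Erdős, P., & Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle, 12*.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability, 20*.

Kearns, M., & Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.

Kelly, D. G., & Sherman, S. (1968). General Griffiths' inequalities on correlations in Ising ferromagnets. *Journal of Mathematical Physics, 9*.

Liang, P., Daumé III, H., & Klein, D. (2008). Structure compilation: Trading structure for features. *ICML*.

Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Kluwer.

Rudelson, M., & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability, 18*.

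Wainwright, M. J. (2026). Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285.

Xiao, S., Zhang, Y., Liu, C., Ding, Y., Li, K., & Li, K. (2026). Relaxed triangle inequality for Kullback-Leibler divergence between multivariate Gaussian distributions. arXiv:2602.02577.

Yang, Y., & Barron, A. (1998). An asymptotic property of model selection criteria. *IEEE Transactions on Information Theory, 44*.

Zhang, Y., Pan, J., Li, K., Liu, W., Chen, Z., Liu, X., & Wang, J. (2023). On the properties of Kullback-Leibler divergence between multivariate Gaussian distributions. *NeurIPS*.

## A. Proofs

We begin with two standard lemmas. The first is used for Theorem 1 and the second for Theorems 2 and 3. Write $D(\theta',\theta)=F(\theta')-F(\theta)-\nabla F(\theta)^\top(\theta'-\theta)$.

**Lemma 1** (cf. Liang et al., 2008, Lemma 2)**.** *Let $\theta_0,\theta_1,\theta_2$ be parameters of $p_0',p_1,p_2$. Then $k_{01}-k(p_0,p_0')=D(\theta_1,\theta_0)$, $k_{12}=D(\theta_2,\theta_1)$, and*

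$$k_{02}-k_{01}-k_{12}=(\nabla F(\theta_1)-\nabla F(\theta_0))^\top(\theta_2-\theta_1).\tag{5}$$

*Proof.* The mean of $\phi$ under $p_\theta$ is $\nabla F(\theta)$, so $k(p_\theta,p_{\theta'})=D(\theta',\theta)$. By optimality of $\theta_0$, the mean of $\phi$ under $p_0$ is $\nabla F(\theta_0)$. Hence $k(p_0,p_\theta)=k(p_0,p_0')+D(\theta,\theta_0)$. Expanding the three divergences gives (5). □

**Lemma 2.** *For distributions $p,q$ on a finite set, with $q$ positive, and any function $f$,*

$$\mathbb E_pf\le\mathrm{KL}(p\|q)+\ln\mathbb E_qe^f.\tag{6}$$

*If $q$ is a product distribution, $r\ge1$, and each coordinate is an argument of at most $r$ of the functions $f_i$, then*

$$\ln\mathbb E_qe^{\sum_if_i}\le\frac1r\sum_i\ln\mathbb E_qe^{rf_i}.\tag{7}$$

These are the Donsker–Varadhan inequality and the generalized Hölder inequality of Finner (1992).

### A.1. Proof of Theorem 1

**Part (a).** Moving $\theta$ within the null space of $Q$ does not change the model. After projecting out this space and changing coordinates linearly, we may assume $Q=I$.

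Put $u=\theta_1-\theta_0$, $w=\nabla F(\theta_1)-\nabla F(\theta_0)$ and $H_s=\nabla^2F(\theta_1-su)$. If $w=0$, then (4) follows from (5), so assume $w\ne0$. Taylor's formula gives

$$w=\int_0^1H_su\,ds,\qquad D(\theta_1,\theta_0)=\int_0^1s\,u^\top H_su\,ds.$$

The matrix $H_s-\frac{\kappa+1}2I$ has norm at most $\frac{\kappa-1}2$. Thus, for any $z\ne0$,

$$\begin{aligned}z^\top w-D(\theta_1,\theta_0)&=\int_0^1(z-su)^\top H_su\,ds\\&\le\frac12\int_0^1\big[(\kappa+1)(z-su)^\top u+(\kappa-1)\|z-su\|\,\|u\|\big]ds\\&\le\tfrac12\Psi(\kappa)\|z\|^2.\end{aligned}$$

For the last step, choose planar coordinates for $u$ and $z$ with $u=\|u\|\mathbf e$. The integral is then $\|u\|^2N_\kappa(z/\|u\|)$.

Taking $z=w/\Psi(\kappa)$ yields $\|w\|^2\le2\Psi(\kappa)D(\theta_1,\theta_0)$. The lower bound in (1) gives $\|\theta_2-\theta_1\|^2\le2D(\theta_2,\theta_1)$. Applying Cauchy–Schwarz to (5) proves (4).

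**Part (b).** Sufficiency follows from (4) and the AM–GM inequality. For necessity, we build a model whose Hessian rotates along the segment so as to make the argument above tight.

Fix $\kappa'\in(1,\kappa)$, $\rho>0$ and $z\in\mathbb R^2$ with $z_2>0$. For $t\in[0,1]$, write

$$z-(1-t)\mathbf e=R(t)\,(\cos2\omega(t),\sin2\omega(t)),\qquad R(t)>0,\quad0<\omega(t)<\pi/2.$$

The function $c(t)=\tan\omega(t)$ is smooth, positive and decreasing. Define

$$w=\mathbf e+(\kappa'-1)\int_0^1\frac{(1,c(t))}{1+c(t)^2}\,dt,\qquad D_1=\frac12+(\kappa'-1)\int_0^1\frac{1-t}{1+c(t)^2}\,dt.$$

Since $\cos2\omega+\tan\omega\sin2\omega=1$,

$$\frac{2\,(z-(1-t)\mathbf e)^\top(1,c)}{1+c^2}=2R\cos^2\omega=R+z_1-(1-t).$$

Integrating gives $2z^\top w-2D_1=N_{\kappa'}(z)$. Because $2z^\top w\le2D_1+\|z\|^2\|w\|^2/(2D_1)$, it follows that

$$\frac{\|w\|^2}{2D_1}\ge\frac{N_{\kappa'}(z)}{\|z\|^2}.\tag{8}$$

*The model.* Take $y\in\{0,1\}$, $\mathbf x\in\mathbb R^3$ and $\phi(\mathbf x,y)=y\mathbf x$. Then $A(\theta;\mathbf x)=\ell(\mathbf x^\top\theta)$, where $\ell(r)=\ln(1+e^r)$. For a large integer $n$, let the input measure consist of

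- mass $4n^4$ at $n^{-2}$ times each of the three standard basis vectors, and
- mass $\dfrac{\kappa'-1}{n(1+c(t)^2)}\,dt$ along the curve $\mathbf x_t=(n,\,nc(t),\,-t)$, $t\in[0,1]$.

Normalizing this measure multiplies $F$ and all divergences by one constant. This affects neither (2) nor (3), so we omit the normalization.

Let $u_0=0$, $u_1=\mathbf e$ and $u_2=\mathbf e+\rho w$. Put $\theta_j=(u_j,n)$ and $p_j=p_{\theta_j}$, and let $\Theta$ be the convex hull of $\theta_0,\theta_1,\theta_2$. Every $\theta\in\Theta$ has the form $(\xi,\zeta,n)$ with $\zeta\ge0$. For such $\theta$,

$$\mathbf x_t^\top\theta=n\,r(t),\qquad r(t)=\xi+c(t)\zeta-t,\qquad r'(t)\le-1.$$

*Conditioning.* The point masses contribute a diagonal matrix to $\nabla^2F$, with entries $4\ell''(\xi/n^2)$, $4\ell''(\zeta/n^2)$ and $4\ell''(1/n)$. It tends to $I$ uniformly on $\Theta$. The curve contributes a positive semidefinite matrix with trace at most

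$$(\kappa'-1)(1+n^{-2})\int_0^1n\,\ell''(nr(t))\,dt\le(\kappa'-1)(1+n^{-2}),$$

because $|r'|\ge1$ and $\int_{\mathbb R}\ell''=1$. So the ratio (2) is at most $\kappa$ for large $n$.

*Divergences.* The function $r$ has at most one zero. By dominated convergence, the curve's contribution to $F$ converges, together with its gradient in $(\xi,\zeta)$, to

$$G(\xi,\zeta)=(\kappa'-1)\int_0^1\frac{\max\{r(t),0\}}{1+c(t)^2}\,dt.$$

Hence the Bregman divergences $D$ converge to those of $\frac12\|u\|^2+G(u)$. Both $G$ and $\nabla G$ vanish at $u_0$. On the quadrant $\{\xi\ge1,\zeta\ge0\}$, which contains $u_1$ and $u_2$, the function $G$ is affine with gradient $w-\mathbf e$. Therefore

$$k_{01}\to D_1,\qquad k_{12}\to\tfrac12\rho^2\|w\|^2,\qquad k_{02}-k_{01}-k_{12}\to\rho\|w\|^2.$$

If (3) always holds, then for all $\rho>0$,

$$\rho\|w\|^2\le(\alpha_1-1)D_1+\tfrac12(\alpha_2-1)\rho^2\|w\|^2.$$

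Small $\rho$ forces $\alpha_1>1$, and large $\rho$ forces $\alpha_2>1$. The choice $\rho=1/(\alpha_2-1)$, together with (8), gives $(\alpha_1-1)(\alpha_2-1)\ge N_{\kappa'}(z)/\|z\|^2$. Now let $\kappa'\uparrow\kappa$ and take the supremum over $z$. The restriction $z_2>0$ loses nothing, since $N_\kappa$ is continuous and even in $z_2$.

**Part (c).** We have $N_\kappa(\mathbf e)=\kappa$. For $\eta>0$,

$$\int_0^1\sqrt{s^2+\eta^2}\,ds=\tfrac12\sqrt{1+\eta^2}+\tfrac12\eta^2\operatorname{arsinh}(1/\eta)\ge\tfrac12+\tfrac12\eta^2\ln(2/\eta).$$

Thus $N_\kappa(0,\eta)\ge-1+\frac12(\kappa-1)\eta^2\ln(2/\eta)$. Choosing $\eta=2/\sqrt{\kappa-1}$ gives the other lower bound.

For the upper bound, fix $z\ne0$ and $s$. Half the integrand of $N_\kappa(z)$ equals $(z-s\mathbf e)^\top v$ for some $v$ with $\|v-\frac{\kappa+1}2\mathbf e\|=\frac{\kappa-1}2$. Such a $v$ satisfies $1\le v_1\le\kappa$ and $\|v\|^2=(\kappa+1)v_1-\kappa\le\kappa v_1$. Put $\lambda=\sqrt\kappa\|z\|/2$ and $g=\sqrt{v_1}$. Half the integrand is then at most

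$$\max_{1\le g\le\sqrt\kappa}(2\lambda g-sg^2)=\begin{cases}2\lambda\sqrt\kappa-s\kappa,&s\le\lambda/\sqrt\kappa,\\ \lambda^2/s,&\lambda/\sqrt\kappa\le s\le\lambda,\\ 2\lambda-s,&s\ge\lambda.\end{cases}$$

The positive part of this function has integral $\lambda^2(\frac32+\frac12\ln\kappa+\frac12)$ over $(0,\infty)$. Hence $N_\kappa(z)\le\kappa(1+\frac14\ln\kappa)\|z\|^2$. □

### A.2. Proof of Theorem 2

The inequality in (a) is linear in the divergences, so it suffices to prove it for fixed $\mathbf x$. Write $p=p_1$, $q=p_2=\prod_iq_i$ and $K=\mathrm{KL}(p\|q)$. Expectations are under $q$ unless marked otherwise. Set

$$\bar\Delta=\max\{\Delta,b^2\},\qquad\sigma=\frac2{\gamma b}\ge2e,\qquad\tau=\frac{2^{-12}}{\sigma^2\bar\Delta}=\frac{2^{-14}\gamma^2b^2}{\bar\Delta}.$$

We first show that weak interactions have small exponential moments. We then show that $K$ controls both the number of strong interactions and the total size of the weak ones.

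The first lemma is a rough form of the inequality of Kearns and Saul (1998). Let $\Phi(Z)=Z^2$ if $Z^2\le\gamma$, and $\Phi(Z)=\sigma Z^2$ otherwise.

**Lemma 3.** *If $f(y_i)$ has mean zero and second moment $Z^2$, then $\ln\mathbb Ee^f\le\Phi(Z)\le\sigma Z^2$.*

*Proof.* The floor gives $|f|\le M:=Z/\sqrt\gamma$. If $M\le1$, use $e^f\le1+f+f^2$. If $1<M\le b/2$, use $e^f\le1+f+\frac12e^Mf^2$ and $\frac12e^M\le\frac12\gamma^{-1/2}\le\sigma$. Otherwise $\ln\mathbb Ee^f\le M\le2M^2/b=\sigma Z^2$. □

A *local term* at node $i$ is a function

$$g_i(\mathbf y)=h_i(y_i)+\sum_{j\sim i}J_{ij}(y_i,y_j),$$

where $h_i$ has mean zero and each $J_{ij}$ has mean zero in either argument when the other is fixed. These summands are orthogonal in $L^2(q)$. We write $v_i^2=\mathbb Eg_i^2$ and $Z_i^2=\sum_{y_i}q_i(y_i)g_i(\mathbf y)^2$. Thus $Z_i$ depends only on the tags of the neighbors of $i$, and $\mathbb EZ_i^2=v_i^2$.

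In the Euclidean space $L^2(q_i)$, we have $Z_i=\|h_i+Y\|$. Here $Y=\sum_jY_j$, and the vectors $Y_j=J_{ij}(\cdot,y_j)$ are independent with mean zero.

**Lemma 4.** *If $g_i$ is a local term at $i$ with $v_i^2\le\tau$ for every $i$, then $\ln\mathbb E\exp\sum_ig_i\le64\sum_iv_i^2$.*

*Proof.* We use Gaussian linearization and decoupling, as in the proof of the Hanson–Wright inequality by Rudelson and Vershynin (2013). We first claim that any local term with $0<v^2\le16\tau$ satisfies

$$\mathbb Ee^{\bar\Delta\Phi(Z)}\le1+4\bar\Delta v^2.\tag{9}$$

Let $\Sigma$ be the covariance of $Y$, so $\operatorname{tr}\Sigma\le v^2$. Lemma 3 and independence give $\mathbb Ee^{\langle\xi,Y\rangle}\le e^{\sigma\langle\xi,\Sigma\xi\rangle}$ for every $\xi$. Average over a centered Gaussian $\xi$ with covariance $2sI$, where $s=1/(8\sigma v^2)$. This gives

$$\mathbb Ee^{s\|Y\|^2}\le\det(I-4s\sigma\Sigma)^{-1/2}\le(1-4s\sigma v^2)^{-1/2}=\sqrt2.$$

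Put $u=16\sigma v^2$. Since $Z^2\le2v^2+2\|Y\|^2$, we get $\mathbb Ee^{Z^2/u}\le e^{1/(8\sigma)}\sqrt2\le2$.

The assumption on $v$ gives $\bar\Delta u\le1/(16\sigma)$ and $(\bar\Delta u)^2\le\bar\Delta v^2$. Expanding the exponential,

$$\mathbb Ee^{\bar\Delta Z^2}\le1+\bar\Delta v^2+(\bar\Delta u)^2\,\mathbb Ee^{Z^2/u}\le1+3\bar\Delta v^2.$$

Next let $r=16\tau/v^2\ge1$. Then $\gamma/(2u)=16\bar\Delta r/b\ge16br$ and $\bar\Delta\sigma\le1/(2u)$. Using $\gamma\le\frac12$,

$$\mathbb E\big[e^{\bar\Delta\sigma Z^2};\,Z^2>\gamma\big]\le2e^{-\gamma/(2u)}\le2\gamma^{16r}\le\frac{2^{-13}\gamma^2}r\le\frac{2^{-10}\gamma^2b^2}r=\bar\Delta v^2.$$

Adding the last two displays proves (9). It also holds trivially when $v=0$.

Now let $S$ be a uniformly random subset of $V$. For $i\in S$, set $g_i^S=2h_i+4\sum_{j\sim i,\,j\notin S}J_{ij}$. Then $\sum_ig_i=\mathbb E_S\sum_{i\in S}g_i^S$, so by Jensen's inequality it suffices to bound the exponential moment for each fixed $S$.

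Each $g_i^S$ is a local term with second moment at most $16v_i^2$. Given the tags outside $S$, these terms are independent and have mean zero. Applying Lemma 3, then (7), then (9) gives

$$\ln\mathbb Ee^{\sum_{i\in S}g_i^S}\le\ln\mathbb Ee^{\sum_{i\in S}\Phi(Z_i^S)}\le\frac1{\bar\Delta}\sum_{i\in S}\ln\mathbb Ee^{\bar\Delta\Phi(Z_i^S)}\le64\sum_iv_i^2.\qquad\square$$

By centering the teacher's potentials under $q$, we can write

$$p(\mathbf y)\propto q(\mathbf y)\exp\Big\{\sum_ih_i(y_i)+\sum_{\{i,j\}\in E}J_{ij}(y_i,y_j)\Big\}\tag{10}$$

so that each $m_i=h_i+\sum_{j\sim i}J_{ij}$ is a local term. Let $w_i^2=\mathbb Em_i^2$ and $W=\sum_i\min\{w_i^2,\tau\}$.

The next lemma detects the fields $m_i$ through one-node conditionals, as in analyses of pseudolikelihood (Chatterjee, 2007; Dagan et al., 2021). Rescaling each field lets us do without any bound on the potentials.

**Lemma 5.** $W\le2^{19}K$.

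*Proof.* Let $g_i=c_im_i$ with $c_i=\min\{1,\sqrt\tau/w_i\}$, taking $c_i=1$ if $w_i=0$. Then $v_i^2\le\tau$ and $\sum_iv_i^2=W$. Put $T=12\tau/\gamma$ and $U_i=\min\{Z_i^2,T\}$. Note that $T\le\gamma$ and $\bar\Delta T\le1$.

Fix all tags other than $y_i$, and suppose $Z_i>0$. Let $\mu(t)$ be the mean of $g_i$ under the distribution proportional to $q_ie^{tg_i}$. Then $\mu(0)=0$, the derivative $\mu'(t)$ is the corresponding variance, and $\mathbb E_p[g_i\mid\mathbf y_{-i}]=\mu(1/c_i)$.

For $0\le t\le t_0:=\min\{1,\sqrt\gamma/Z_i\}$, we have $|tg_i|\le1$. The tilted distribution is then at least $e^{-2}q_i$, so $\mu'(t)\ge e^{-2}Z_i^2$. As $\mu$ is increasing,

$$\mathbb E_p[g_i\mid\mathbf y_{-i}]\ge\mu(t_0)\ge e^{-2}t_0Z_i^2\ge U_i/8.\tag{11}$$

The outer inequality also holds when $Z_i=0$.

The floor gives $\|Y_j\|^2\le\gamma^{-1}\mathbb E\|Y_j\|^2$. By independence,

$$\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2+\sum_j\mathbb E\|Y_j\|^4\le(3+\gamma^{-1})v_i^4.$$

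Hence $\mathbb EZ_i^4\le8(4+\gamma^{-1})v_i^4\le24v_i^4/\gamma$. From $\min\{x,T\}\ge x-x^2/(4T)$, we obtain $\mathbb EU_i\ge v_i^2/2$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, inequality (7) gives $\ln\mathbb Ee^{-\sum_iU_i}\le-W/4$. By (6), $\mathbb E_p\sum_iU_i\ge W/4-K$. Finally, apply (6) and Lemma 4 to $2^{-12}\sum_ig_i$ and use (11):

$$2^{-12}\Big(\frac W{32}-\frac K8\Big)\le2^{-12}\,\mathbb E_p\sum_ig_i\le K+2^{-18}W.$$

Rearranging proves the lemma. □

**Part (a).** Let $\delta=\varepsilon/(1+\varepsilon)$ and $B=\{i:w_i^2>\delta^2\tau\}$. Then $|B|\le W/(\delta^2\tau)$. Let $H$ be the sum of the potentials in (10) that involve a node outside $B$:

$$H=\sum_{i\notin B}\Big(h_i+\sum_{j\sim i,\,j\in B}J_{ij}+\frac12\sum_{j\sim i,\,j\notin B}J_{ij}\Big).$$

The $i$th summand is a local term with second moment at most $w_i^2\le\delta^2\tau$. Lemma 4 gives $\ln\mathbb Ee^{H/\delta}\le64W/\delta^2$. Also $\mathbb E[H\mid\mathbf y_B]=0$, so by Jensen's inequality,

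$$\frac{p(\mathbf y)}{q(\mathbf y)}=\frac{p(\mathbf y_B)}{q(\mathbf y_B)}\cdot\frac{e^{H}}{\mathbb E[e^H\mid\mathbf y_B]}\le\gamma^{-|B|}e^H.$$

Take logarithms, average under $p_0$, and apply (6) to $H/\delta$:

$$\mathrm{KL}(p_0\|q)-\mathrm{KL}(p_0\|p)\le b|B|+\mathbb E_{p_0}H\le\frac{bW}{\delta^2\tau}+\delta\,\mathrm{KL}(p_0\|q)+\frac{64W}\delta.$$

We have $1/(1-\delta)=1+\varepsilon$, $\delta\ge\varepsilon/2$ and $b/\tau=2^{14}\bar\Delta/(\gamma^2b)\ge64$. Rearranging and applying Lemma 5 proves (a) with $C=2^{37}$.

**Part (b).** The hypotheses imply $\Delta\ge3$. Set

$$L=\ln\frac{1-2\gamma}{2\gamma}\in[1,b],\qquad a=\frac L{2\Delta}\le\frac12,\qquad\eta=(\Delta-1)a,\qquad\tanh\beta_*=\frac{\tanh a}{\tanh\eta}.$$

Since $\eta\ge\max\{2a,\frac13\}$, we have $\tanh\beta_*\le\min\{\frac58,4a\}$. Therefore $\beta_*\le\min\{\frac54,8a\}$.

Let $f_\beta(t)=\operatorname{artanh}(\tanh\beta\tanh t)$. For $0<\beta<\beta_*$, put $h=\eta-(\Delta-1)f_\beta(\eta)$. Then $h>0$, and $h\to0$ as $\beta\uparrow\beta_*$.

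There are $\Delta$-regular graphs of arbitrarily large girth (Erdős & Sachs, 1963). On such a graph, with tags $\pm1$, define

$$p(\mathbf y)\propto\exp\Big\{\beta\sum_{\{i,j\}\in E}y_iy_j+h\sum_iy_i\Big\},\qquad p_0(\mathbf y)=p(-\mathbf y),$$

and let $q$ be the product of the marginals of $p$.

We find the edge marginals by the sandwich argument of Dembo and Montanari (2010). Griffiths' inequalities (Kelly & Sherman, 1968) state that $\mathbb E_py_i$ and $\mathbb E_py_iy_j$ are nondecreasing in every coupling and field, provided these are all nonnegative. For large girth, these moments therefore lie between their values on the depth-$r$ tree around the edge with free boundary and with all-plus boundary.

On those two trees, the edge has law proportional to $e^{\beta yy'+\eta_r(y+y')}$. Here $\eta_r$ is the $r$th iterate of $t\mapsto h+(\Delta-1)f_\beta(t)$, started at $h$ or at $+\infty$. This map is increasing, bounded and concave on $[0,\infty)$, and it is positive at zero. Both sequences thus converge to its unique positive fixed point, which is $\eta$. As the girth grows, the edge marginals of $p$ converge uniformly to

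$$\nu(y,y')\propto e^{\beta yy'+\eta(y+y')}.$$

The marginal log-odds of $\nu$ are $2\eta+2f_\beta(\eta)$, which tend to $L$ as $\beta\uparrow\beta_*$. So the probability of the tag $-1$ tends to $2\gamma$, and $q$ eventually has floor $\gamma$.

We now bound the three divergences per node, letting first the girth tend to infinity and then $\beta\uparrow\beta_*$. First,

$$\mathrm{KL}(p_0\|p)/|V|\le2h\to0.$$

Second, since $q$ is a product, $\mathrm{KL}(p_0\|q)$ is at least the sum of the divergences between the one-node marginals. Per node, this sum tends to $(1-4\gamma)L\ge L/2$.

Third, the node terms cancel in the symmetrized divergence, an identity also used by Daskalakis et al. (2019):

$$\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\beta\sum_{\{i,j\}\in E}\mathrm{cov}_p(y_i,y_j).$$

The covariance under $\nu$ is $4(e^{4\beta}-1)\nu(1,-1)^2$. In the limit, $\mathrm{KL}(p\|q)/|V|$ is therefore at most

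$$8\Delta\beta_*(e^{4\beta_*}-1)\gamma^2\le C'\gamma^2L^2/\Delta$$

for an absolute constant $C'$. Inequality (3) now forces $L/2\le\alpha_2C'\gamma^2L^2/\Delta$. Since $L\le b$, this proves (b). □

### A.3. Proof of Theorem 3

**Upper bound.** Again fix $\mathbf x$ and write $p=p_1$ and $q=p_2$. Put $\lambda=1/(2+b)$.

We start with a standard estimate for bounded likelihood ratios, applied at one node. Let $r$ be a positive distribution on the tags of node $i$, and let $\ell=\ln(r/q_i)\le b$. Then

$$\ell^2\le(2+b)(\ell-1+e^{-\ell}).$$

For $\ell\le0$ this follows from $e^{-\ell}\ge1-\ell+\ell^2/2$. For $\ell\ge0$ it follows from $e^{-\ell}\ge(2-\ell)/(2+\ell)$. Averaging gives $\mathbb E_r\ell^2\le(2+b)\mathrm{KL}(r\|q_i)$. Since $e^t\le1+t+t^2$ for $t\le1$,

$$\ln\mathbb E_r(r/q_i)^\lambda\le2\lambda\,\mathrm{KL}(r\|q_i).\tag{12}$$

Root each component of the forest, and factor $p$ into the conditionals of each tag given its parent's tag. Consider the divergence of the conditional at $i$ from $q_i$, as a function of the parent's tag. Let $K_i$ be its mean under $p$ and $M_i$ its maximum. At a root, $M_i=K_i$. We have $M_i\le b$, and the chain rule gives $\mathrm{KL}(p\|q)=\sum_iK_i$. Summing out the tags from the leaves upward and using (12) gives

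$$\ln\mathbb E_p(p/q)^\lambda\le2\lambda\sum_iM_i.\tag{13}$$

Let $j$ be the parent of $i$. If every tag of $j$ has probability at least $\gamma/2$ under $p$, then $M_i\le2K_i/\gamma$.

Otherwise, some tag of $j$ has $p(y_j)\le q_j(y_j)/2$. Let $\varphi(t)=t\ln t-t+1$, which is nonnegative and decreases on $[0,1]$. By convexity of KL-divergence,

$$K_j\ge\sum_{y_j}q_j(y_j)\,\varphi\big(p(y_j)/q_j(y_j)\big)\ge\gamma\,\varphi(\tfrac12)\ge\gamma/7.$$

In this case $M_i\le b\le7bK_j/\gamma$.

Each node has at most $\Delta$ children, so $\sum_iM_i\le\gamma^{-1}(2+7\Delta b)\,\mathrm{KL}(p\|q)$. Finally, (6) and (13) give

$$\mathrm{KL}(p_0\|q)-\mathrm{KL}(p_0\|p)=\mathbb E_{p_0}\ln\frac pq\le(2+b)\,\mathrm{KL}(p_0\|p)+2\sum_iM_i,$$

which is the claimed bound.

**Lower bound.** Take a path on $n$ nodes and attach $\Delta-2$ leaves to each of them. Use tags $\{0,1\}$ with $q_i(1)=\gamma$, and let $p_0$ be the point mass on the all-ones output.

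Let $p$ produce the all-ones output with probability $1/n$. Otherwise, it tags the path with zeros and draws the attached leaves independently from $q$. This distribution is Markov on the tree, so it is a limit of pairwise CRFs on that tree. The divergences below are continuous under this limit. We have

$$\mathrm{KL}(p_0\|q)=n(\Delta-1)b,\qquad\mathrm{KL}(p_0\|p)=\ln n,$$

and, by convexity,

$$\mathrm{KL}(p\|q)\le(\Delta-1)b+n\ln\frac1{1-\gamma}\le(\Delta-1)b+2n\gamma.$$

Substituting into (3), dividing by $n$ and letting $n\to\infty$ gives $\alpha_2\ge(\Delta-1)b/(2\gamma)$. □
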